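# A Short Proof of Ergodicity for Self Regenerative Markov Chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Summary

The self regenerative sampler of Sahu and Zhigljavsky repeats each of a sequence of independent proposals a geometric number of times. Their main theorem assumes only that the proposal density is positive wherever the target density is. It states that the output is a reversible Markov chain which converges to the target in total variation from every starting point. This article proves that theorem in full, on an arbitrary measurable space, without recurrence theory or renewal theory. Two copies of the chain are driven by the same random numbers and are compared at a single step, the one with the smallest uniform variable. A union bound and dominated convergence finish the proof, and give an explicit error bound as well.

**Key Words:** Coupling; Ergodicity; Independence sampler; Regeneration; Total variation.

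## 1 Introduction

A Markov chain Monte Carlo (MCMC) method is usually justified in two stages. A calculation shows that the target distribution $\pi$ is invariant, and a general theorem then shows that the chain converges to $\pi$. Nearly all of the difficulty lies in the general theorem.

Sahu and Zhigljavsky (2003) treat their self regenerative (SR) algorithm in this way. To prove their Theorem 1 they check invariance, irreducibility and aperiodicity, and show that bounded harmonic functions are constant. They then use two theorems of Tierney (1994), one for Harris recurrence and one for convergence. These rest on the theory in Nummelin (1984).

Other routes are available. Malefaki and Iliopoulos (2005) obtain the limit distribution of the SR from the limit theory of semi-Markov processes. Forré (2026) gives a self-contained proof of a general convergence criterion, which covers kernels made up of a positive density and an atom at the current state. The SR kernel is of this type. Kernels of the SR form also occur as examples in the theory of mixing sequences; see Doukhan *et al.* (1994) and Rio (2017). For related algorithms which replicate proposals see Andral *et al.* (2024) and Bertholom *et al.* (2026).

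This article gives a direct proof in which the convergence argument takes a few lines. It uses the familiar coupling by common random numbers, applied to the Metropolis-Hastings independence sampler by Liu (1996), Roberts and Rosenthal (2011) and Deligiannidis *et al.* (2026). The analysis of that sampler relies on an ordering property which the SR lacks. The observation offered here is that no ordering is needed if one looks only at the step with the smallest uniform variable.

Section 2 recalls the algorithm. Section 3 states the theorem and its consequences for the rate of convergence. Section 4 gives an example, and Section 5 compares the proof with the earlier ones. The proofs are in the Appendix and use none of the cited results.

## 2 The SR Algorithm

### 2.1 Description

The target $\pi$ and the proposal $\psi$ are probability measures on a measurable space $(\mathbb E,\mathcal E)$. They have finite-valued densities $\pi(x)$ and $\psi(x)$ with respect to a common $\sigma$-finite measure. The standing assumption is the support condition

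$$\psi(x)=0\ \Longrightarrow\ \pi(x)=0. \tag{1}$$

Put $w(x)=\pi(x)/\psi(x)$, with $0/0=0$. Fix $\kappa>0$ and let

$$\alpha(x)=\frac{1}{1+\kappa w(x)}.$$

Thus $0<\alpha(x)\le1$ for every $x$. The output $X_1,X_2,\ldots$ is produced by running the following steps indefinitely, with fresh random numbers at each step.

STEP I: Draw $Z\sim\psi$.

STEP II: With probability $1-\alpha(Z)$, append $Z$ to the output and repeat Step II. Otherwise go to Step I.

### 2.2 The Accepted Proposals

Call a proposal accepted if it is appended at least once. Write

$$a=\int\alpha\,d\pi\in(0,1],\qquad b=\int(1-\alpha)\,d\psi,$$

so that $b$ is the probability of acceptance. We have $1-\alpha=\kappa\alpha w$, and $w\psi=\pi$ by (1). Hence $(1-\alpha)\psi=\kappa\alpha\pi$ and $b=\kappa a>0$. The distribution of an accepted proposal is therefore

$$\phi(dy)=\frac{\{1-\alpha(y)\}\,\psi(dy)}{b}=\frac{\alpha(y)\,\pi(dy)}{a}. \tag{2}$$

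## 3 Analysis

### 3.1 Basic Properties

We keep the norm of Sahu and Zhigljavsky (2003). For a difference $\lambda$ of two probability measures it is $\|\lambda\|=2\sup_{A\in\mathcal E}|\lambda(A)|$. The following is their Theorem 1, with the bound (5) added.

**Theorem 1** *Suppose that (1) holds.*

*(i) The output of the SR is a Markov chain with transition kernel*

$$K(x,dy)=\alpha(x)\,\phi(dy)+\{1-\alpha(x)\}\,\delta_x(dy), \tag{3}$$

*and $\pi$ is invariant for $K$.*

*(ii) $K$ is reversible, $\pi$-irreducible and aperiodic, and for every $x\in\mathbb E$*

$$\|K^m(x,\cdot)-\pi\|\to0\quad\text{as } m\to\infty. \tag{4}$$

*More precisely, for every $x\in\mathbb E$ and $m\ge1$,*

$$\tfrac12\|K^m(x,\cdot)-\pi\|\le\{1-\alpha(x)\}^m+\int\Big(1+\frac{m\alpha}{a}\Big)(1-\alpha)^m\,d\pi. \tag{5}$$

No bound or moment condition is placed on $w$. The starting point may lie outside the support of $\pi$.

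### 3.2 SR and the Independence Sampler

Suppose that two copies of the Metropolis-Hastings independence sampler share their proposals and their uniform variables. When the copy with the larger weight $w$ accepts a proposal, so does the other. The copies have therefore met by the first acceptance of the initially heavier one, which is a geometric time.

This argument fails for the kernel (3), because the chance of moving does not depend on the destination. The lighter copy can move alone to a point of very large weight, and then stay behind when the other copy moves.

However, before step $m$ each copy can only occupy its starting point or one of $m-1$ draws from $\phi$. The copies meet if the smallest of the $m$ uniform variables is at most $\alpha(z)$ for every $z$ in this list. For a given $z$ the inequality fails with probability $\{1-\alpha(z)\}^m$. Summing over the list costs a factor $m$, which is harmless because (2) supplies a factor $\alpha$ and $m\alpha(1-\alpha)^m\le1$.

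### 3.3 Rate of Convergence

The same construction gives rates, which are not needed for Theorem 1. Part (i) below is the uniform ergodicity in Theorem 2 of Sahu and Zhigljavsky (2003).

**Theorem 2** *Suppose that (1) holds, and let $x\in\mathbb E$.*

*(i) If $w^*=\sup_y w(y)<\infty$, then $\|K^m(x,\cdot)-\pi\|\le2(1-\beta)^m$ for all $m\ge1$, where $\beta=1/(1+\kappa w^*)$.*

*(ii) If $\int w^p\,d\pi<\infty$ for some $p>0$, then $\|K^m(x,\cdot)-\pi\|=o(m^{-p})$.*

*(iii) If $m\ge a/\{2\alpha(x)\}$, then $\|K^m(x,\cdot)-\pi\|\ge\pi\{y:\alpha(y)<a/(2m)\}$.*

Polynomial rates under moment conditions are also known for the independence sampler (Deligiannidis *et al.*, 2026) and for the independent importance Markov chain (Bertholom *et al.*, 2026).

## 4 Example

Sahu and Zhigljavsky (2003, Section 3.5) consider $\pi(x)\propto\{x(1-x)\}^{-1/4}$ on $(0,1)$, with $\psi$ uniform and $\kappa=1$. Here $w^*=\infty$. For small $\epsilon$ the set $\{\alpha<\epsilon\}$ consists of two end intervals with lengths of order $\epsilon^4$, so its probability under $\pi$ is of order $\epsilon^3$.

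Since $(1+t/a)e^{-t}\le(2/a)e^{-t/2}$ for $t\ge0$, the integral in (5) is at most

$$\frac2a\int e^{-m\alpha/2}\,d\pi=\frac2a\int_0^\infty e^{-s}\,\pi\{\alpha<2s/m\}\,ds=O(m^{-3}).$$

Theorem 2(iii) gives a lower bound of the same order. From every fixed starting point the distance to stationarity is thus of exact order $m^{-3}$. In this example the union bound loses only a constant factor.

## 5 Discussion

The proof of (4) needs the identity (2), a union bound and dominated convergence. It avoids the central step of each earlier route.

The original proof and the semi-Markov proof take the convergence from a general limit theorem, which would have to be proved in a self-contained account. The argument of Forré (2026) is self-contained and far more general than this one. It establishes an overlap bound for initial laws dominated by a multiple of $\pi$, turns that bound into a contraction by renormalizing inside a proof by contradiction, and reaches arbitrary initial laws by truncation. It gives no rate.

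For the kernel (3) one can also decompose the path at its regenerations. It is then necessary to control the probability of a regeneration at time $m$. This can be done with the renewal theorem, with the monotonicity argument of Kaluza (1928), or with the positivity of $K$ on $L^2(\pi)$. The result must then be transferred from the initial law $\phi$ to a point mass. The present proof never considers that probability and treats every starting point directly.

The closest earlier estimate appears to be that of Doukhan *et al.* (1994), quoted here from memory. For kernels of the form (3) on an interval, they bound the $\pi$-average of the distance in (4) by a multiple of $\int(1-\alpha)^{\lfloor m/2\rfloor}d\pi$. No novelty is therefore claimed for the order of the bound (5), or for the coupling itself. The derivation of (3) is the usual rejection sampling calculation, as in the original paper. The contribution is the argument for (4) and (5).

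## Appendix: Theorem Proofs

**Proof of Theorem 1 (i).** Proposals are accepted independently, each with probability $b>0$. After any visit to Step I there is therefore a next output almost surely, and its distribution is

$$\sum_{j\ge0}(1-b)^j\{1-\alpha(y)\}\,\psi(dy)=\phi(dy).$$

Just after appending $X_m$, the algorithm is at Step II with $Z=X_m$. Whatever the past, it appends $X_m$ again with probability $1-\alpha(X_m)$ and otherwise goes to Step I. This proves the Markov property and (3).

By (2), for $A,A'\in\mathcal E$,

$$\int_A\pi(dx)\,K(x,A')=a\,\phi(A)\,\phi(A')+\int_{A\cap A'}(1-\alpha)\,d\pi.$$

The right side is symmetric in $A$ and $A'$, so $K$ is reversible with respect to $\pi$. Taking $A=\mathbb E$ and using this symmetry gives $\pi K=\pi$. □

**Proof of Theorem 1 (ii).** Fix $x\in\mathbb E$ and $m\ge1$. Take independent random variables

$$Y_0\sim\pi,\qquad Y_1,\ldots,Y_m\sim\phi,\qquad U_1,\ldots,U_m\sim\text{Uniform}(0,1).$$

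Start two chains at $V_0=x$ and $V'_0=Y_0$. At step $i$, a chain at $z$ moves to $Y_i$ if $U_i\le\alpha(z)$ and otherwise stays at $z$. Each chain has kernel $K$, so $V_m\sim K^m(x,\cdot)$ and $V'_m\sim\pi$.

Let $U_*=\min_i U_i$, and let $B$ be the event that $U_*>\alpha(z)$ for some $z$ in the list

$$x,\ Y_0,\ Y_1,\ \ldots,\ Y_{m-1}.$$

Consider any outcome outside $B$, and choose $j$ with $U_j=U_*$. Both $V_{j-1}$ and $V'_{j-1}$ are in the list, so both chains move to $Y_j$ at step $j$ and agree from then on. Thus $V_m=V'_m$ outside $B$, and

$$|K^m(x,A)-\pi(A)|\le Pr(B)\quad\text{for all }A\in\mathcal E. \tag{A.1}$$

The variable $U_*$ is independent of the list, and $Pr(U_*>t)=(1-t)^m$ for $0\le t\le1$. The union bound and (2) give

$$\begin{aligned}
Pr(B)&\le\{1-\alpha(x)\}^m+\int(1-\alpha)^m\,d\pi+(m-1)\int(1-\alpha)^m\,d\phi\\
&\le\{1-\alpha(x)\}^m+\int\Big(1+\frac{m\alpha}{a}\Big)(1-\alpha)^m\,d\pi.
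\end{aligned}$$

This proves (5). Since $\alpha>0$ everywhere, the first term tends to zero and the last integrand tends to zero pointwise. That integrand is at most $1+1/a$, because $m\alpha(1-\alpha)^m\le m\alpha e^{-m\alpha}\le1$. Dominated convergence gives (4).

Reversibility was shown in part (i), and the other two properties follow from (4). If $\pi(A)>0$, then for each $x$ we have $K^m(x,A)>0$ for all large $m$, so $K$ is $\pi$-irreducible. If the chain moved cyclically through disjoint nonempty sets $E_0,\ldots,E_{d-1}$ with $d\ge2$, then for $x\in E_0$ the sequence $K^m(x,E_0)$ would take each of the values 0 and 1 infinitely often. This contradicts (4), so $K$ is aperiodic. □

**Proof of Theorem 2.** (i) Here $\alpha\ge\beta$, so $B\subseteq\{U_*>\beta\}$. Apply (A.1).

(ii) The function $g(t)=t^p(1+t/a)e^{-t}$ is bounded on $[0,\infty)$ and vanishes at infinity. By (5),

$$\tfrac12\,m^p\,\|K^m(x,\cdot)-\pi\|\le m^p\{1-\alpha(x)\}^m+\int\alpha^{-p}g(m\alpha)\,d\pi.$$

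Since $\alpha^{-p}=(1+\kappa w)^p$ is $\pi$-integrable, the right side tends to zero by dominated convergence.

(iii) Let $A=\{y:\alpha(y)<a/(2m)\}$. The condition on $m$ says that $x\notin A$. Since $V_m$ is one of $x,Y_1,\ldots,Y_m$, equation (2) gives

$$K^m(x,A)\le m\,\phi(A)=\frac ma\int_A\alpha\,d\pi\le\tfrac12\pi(A).$$

Hence $\|K^m(x,\cdot)-\pi\|\ge2\{\pi(A)-K^m(x,A)\}\ge\pi(A)$. □

## References

Andral, C., Douc, R., Marival, H. and Robert, C. P. (2024) The importance Markov chain. arXiv:2207.08271.

Bertholom, F., Douc, R. and Roueff, F. (2026) Theoretical comparison of independent-based samplers. arXiv:2612.35556.

Deligiannidis, G., Jacob, P. E., Khribch, E. M. and Wang, G. (2026) On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514, version of November 2026.

Doukhan, P., Massart, P. and Rio, E. (1994) The functional central limit theorem for strongly mixing processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **30**, 63–82.

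Forré, P. (2026) A direct route to Markov chain convergence via asymptotic equivalence with the target. arXiv:2608.03353.

Kaluza, T. (1928) Über die Koeffizienten reziproker Potenzreihen. *Mathematische Zeitschrift*, **28**, 161–170.

Liu, J. S. (1996) Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Statistics and Computing*, **6**, 113–119.

Malefaki, S. and Iliopoulos, G. (2005) On convergence of importance sampling and other properly weighted samples to the target distribution. arXiv:math/0505045.

Nummelin, E. (1984) *General Irreducible Markov Chains and Non-Negative Operators.* Cambridge: Cambridge University Press.

Rio, E. (2017) *Asymptotic Theory of Weakly Dependent Random Processes.* Berlin: Springer.

Roberts, G. O. and Rosenthal, J. S. (2011) Quantitative non-geometric convergence bounds for independence samplers. *Methodology and Computing in Applied Probability*, **13**, 391–403.

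Sahu, S. K. and Zhigljavsky, A. A. (2003) Self-regenerative Markov chain Monte Carlo with adaptation. *Bernoulli*, **9**, 395–422. Theorem and section numbers refer to the manuscript dated April 8, 2004.

Tierney, L. (1994) Markov chains for exploring posterior distributions (with discussion). *Annals of Statistics*, **22**, 1701–1762.
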